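# A Short Proof That Online Manipulation of Veto Elections Is $\mathrm{P}^{\mathrm{NP}}$-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a sequential election, a coalition of manipulators must choose its votes before all the other votes are known. Hemaspaandra, Hemaspaandra, and Rothe proved that deciding whether the coalition can guarantee its goal is $\mathrm{P}^{\mathrm{NP}}$-complete for weighted veto elections in the nonunique-winner model, even with four candidates. We give a short proof of this theorem directly from the definition of $\mathrm{P}^{\mathrm{NP}}$, assuming only the Cook–Levin theorem and the standard simulation of machines by circuits. One linear equation per gate turns the minimum output of a circuit into the distance from a target to the nearest subset sum, and two such distances decide the election. We also shorten the construction behind their PSPACE and $\Sigma_{2k}^p$ completeness results for an artificial election system.

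**Keywords:** computational social choice, online manipulation, sequential voting, subset sum, veto

## 1. INTRODUCTION

The complexity of strategic voting is usually studied for manipulators who know everyone else's vote. When votes are cast openly and one at a time, a manipulator knows only the past. Hemaspaandra, Hemaspaandra, and Rothe [4] modeled this situation by asking whether a coalition can secure an acceptable winner against all future votes of the others.

They showed that this problem can be PSPACE-complete for artificial election systems with easy winner problems. Their most involved result, and our main subject, concerns a natural system: weighted online manipulation of veto elections is $\mathrm{P}^{\mathrm{NP}}$-complete, even with four candidates [4, Theorem 12].

Their hardness proof, the only one we know of, starts from Wagner's theorem [11] that testing two 3cnf formulas for equal maximal satisfying assignments is $\mathrm{P}^{\mathrm{NP}}$-complete. Three claims then turn equality into an inequality, make one formula satisfiable, and restore 3cnf form while respecting the order of assignments. Next comes Wagner's reduction to SubsetSum, together with a gap property read off from its base-6 digits. Finally, the election is verified separately in each direction.

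Our proof uses neither of Wagner's results and manipulates no formulas. It passes two numbers unchanged through the reduction. An oracle computation gives two circuits $f$ and $g$, and it accepts exactly when $\min f\le\min g$. Each minimum equals the distance from a target to the nearest subset sum. Each such distance measures how far one side of the election falls short of balancing its vetoes between two candidates. Since these are exact identities, both directions follow at once, and unsatisfiable instances need no separate treatment.

Section 4 briefly reproves the general results [4, Theorems 3 and 4]. Section 5, which is independent of it, proves the veto theorem.

*Related Work.*

The characterization of veto instances by two thresholds and the layout with two pairs of candidates come from [4]. So does the idea of using a formula as a candidate's name in Section 4. Recovering the correct oracle answers as an optimal certified answer string is Krentel's technique [7]. Our gate equation is a slack-variable form of the linear test for NAND used by Groth, Ostrovsky, and Sahai [3]. Packing many equations into one by positional notation is classical; see Karp [6].

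Knapsack problems have been tied to $\mathrm{P}^{\mathrm{NP}}$ by Papadimitriou [9], Krentel [7], and Wagner [11], and recently by Lhomme [8]. Closest to our Lemma 5 is a reduction of Deineko, Klinz, and Woeginger [2, Lemma 2.2], which puts a knapsack constraint in the high-order digits and the objective in the low-order digits of a nearest-subset-sum instance. Our contribution is to combine these ideas into a direct proof. Every step that we take from these papers is proved below.

## 2. PRELIMINARIES

*Elections.*

An election has a set $C$ of candidates and a list of named voters, each casting a total order on $C$. In weighted elections, each voter also has a nonnegative integer weight, written in binary. An election system maps each election to a possibly empty set of winners.

In *veto*, each voter vetoes the candidate she ranks last. Let $\mathit{vetoes}(c)$ be the total weight of the voters who veto $c$. The winners are all candidates minimizing this number.

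*Complexity-Theoretic Background.*

Completeness refers to polynomial-time many-one reductions. By the Cook–Levin theorem, $\mathrm{P}^{\mathrm{NP}}$ is the class of languages decidable in polynomial time with a SAT oracle. We also use the standard circuit simulation [1]: if $h(x,y)$ is computable in polynomial time and $y$ has a positive length that is a fixed polynomial in $|x|$, then from $x$ one can build in polynomial time a circuit of two-input NAND gates computing $y\mapsto h(x,y)$. Here *circuit* always means such a circuit, with its output read as a nonnegative binary integer. We write $\min f$ for the least output of the circuit $f$.

Only Section 4 needs the following facts [10, 12]. Consider formulas $\exists X_1\forall X_2\cdots Q X_\ell\,\varphi$, where the $X_i$ are blocks of boolean variables. Deciding their truth is PSPACE-complete, and it is $\Sigma_\ell^p$-complete for each fixed $\ell\geq1$. Moreover, $\ell$ alternating polynomially bounded quantifiers, starting with $\exists$ and followed by a polynomial-time predicate, define a set in $\Sigma_\ell^p$.

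## 3. THE MODEL OF ONLINE MANIPULATION

We use the model of [4]. An instance $(C,u,V,\sigma,d)$ consists of the candidates $C$, the manipulator $u$ whose turn it is, a snapshot $V$, the coalition's preference order $\sigma$, and a candidate $d$. The snapshot gives the voting order, the votes cast before $u$, and which later voters are manipulators. We call $u$ and all later voters the *remaining* voters. Each of them sees all earlier votes. Put

$$A=\{c\in C\mid c\ge_\sigma d\},\qquad B=C\setminus A.$$

The instance is *positive* if the remaining manipulators have a strategy that makes some member of $A$ a winner, however the remaining nonmanipulators vote. The winner need not be unique.

For an election system $\mathcal E$, the set of positive instances is called online-$\mathcal E$-UCM in the unweighted case. It is called online-$\mathcal E$-WCM in the weighted case, where $V$ also lists all weights. The suffix $[k]$ restricts the problem to at most $k$ remaining manipulators.

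## 4. GENERAL RESULTS

**THEOREM 1** ([4]). *(1) If $\mathcal E$ has a polynomial-time winner problem, then online-$\mathcal E$-UCM is in PSPACE, and online-$\mathcal E$-UCM$[k]$ is in $\Sigma_{2k}^p$ for each fixed $k\ge1$. The same holds for WCM if the weighted winner problem is in P. (2) There is a system $\mathcal E$ with polynomial-time weighted and unweighted winner problems for which all these problems are complete for the stated classes.*

**PROOF.** The game has polynomially many moves of polynomial length, so depth-first search solves it in polynomial space. With at most $k$ remaining manipulators, grouping consecutive voters of the same side gives at most $2k$ quantifiers, starting with $\exists$. This proves (1).

For (2), let $\mathcal E$ ignore weights, and let $\varphi$ be the lexicographically first candidate name. A vote spells one bit for each other candidate, taken in lexicographic order: the bit is 1 if that candidate is ranked above $\varphi$. Concatenate these strings in order of voter name, breaking ties by the strings themselves, to get $y$. Everyone wins if $\varphi$ encodes a formula with variables among $x_1,\dots,x_{|y|}$ that $y$ satisfies. Otherwise nobody wins. This takes polynomial time.

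Given $\exists X_1\forall X_2\cdots QX_\ell\,\varphi$, pad the blocks to a common size $n\geq1$ and number the variables consecutively. Take as candidates $\varphi$ and $n$ lexicographically later names, with $\sigma$ and $d$ arbitrary. Take $\ell$ unit-weight voters, voting in order of name. The odd-numbered ones are manipulators, and the first is $u$. Voter $i$ can spell any assignment to $X_i$, so the instance is positive exactly when the formula is true. For $\ell=2k$ there are $k$ manipulators. ❑

## 5. RESULTS FOR VETO ELECTIONS

**THEOREM 2** ([4]). *online-veto-WCM is $\mathrm{P}^{\mathrm{NP}}$-complete, and so is its restriction to four candidates.*

**PROOF.** An instance with $B=\emptyset$ is always positive, so consider one with $B\ne\emptyset$. Starting from the votes already cast, define:

- $\alpha$, the largest value of $\min_{c\in A}\mathit{vetoes}(c)$ obtainable by adding only the remaining nonmanipulators' votes;
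- $\beta$, the largest value of $\min_{c\in B}\mathit{vetoes}(c)$ obtainable by adding only the remaining manipulators' votes.

Moving a veto into a set lowers no count in that set. So $\alpha$ can be attained with all added vetoes in $A$, and $\beta$ with all added vetoes in $B$.

**LEMMA 3.** *The instance is positive if and only if $\alpha\le\beta$.*

**Proof.** The coalition succeeds exactly when, at the end, the least count in $A$ is at most the least count in $B$. If the manipulators cast vetoes in $B$ attaining $\beta$, these two counts are at most $\alpha$ and at least $\beta$, respectively, whatever the others do. If the nonmanipulators cast vetoes in $A$ attaining $\alpha$, the two counts are at least $\alpha$ and at most $\beta$, respectively, whatever the manipulators do. ❑ Lemma 3

Whether $\alpha$ or $\beta$ is at least a given number is an NP question, and both lie between 0 and the total weight. Binary search therefore puts online-veto-WCM in $\mathrm{P}^{\mathrm{NP}}$, for any number of candidates.

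For hardness, fix $L\in\mathrm{P}^{\mathrm{NP}}$.

**LEMMA 4.** *From $x$ one can compute in polynomial time circuits $f$ and $g$ such that $x\in L$ if and only if $\min f\le\min g$.*

**Proof.** Let $M$ decide $L$ with a SAT oracle. By clocking and padding, assume that, whatever answers it receives, $M$ runs in polynomial time and asks exactly $q\geq 1$ queries, each with at most $q$ variables. Here $q$ is a polynomial in $|x|$.

A *guess* consists of a string $z\in\{0,1\}^q$ and $q$ truth assignments of $q$ bits each. Run $M$ on $x$, answering query $i$ with "yes" if $z_i=0$ and "no" if $z_i=1$. Call the guess *sound* if assignment $i$ satisfies query $i$ whenever $z_i=0$. Reading $z$ as a binary number with $z_1$ most significant, define on guesses

$$g=\begin{cases}z&\text{if the guess is sound,}\\2^q&\text{otherwise,}\end{cases}\qquad\quad f=\begin{cases}g&\text{if the run accepts,}\\g+1&\text{otherwise.}\end{cases}$$

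Both are computable in polynomial time from $x$ and the guess, so we can build circuits for them.

The string $z^*$ of correct answers belongs to some sound guess. For a sound guess with $z\ne z^*$, consider the first position $i$ where the strings differ. Both runs ask the same $i$th query, and $z$ answers it wrongly. Soundness excludes a wrong "yes," so $z_i=1$ and $z_i^*=0$, giving $z>z^*$. Thus every guess minimizing $g$ has $z=z^*$. It follows that $f$ reaches the value $\min g$ if the correct run accepts, and always exceeds it otherwise. ❑ Lemma 4

For a list $w=(w_1,\dots,w_n)$ of nonnegative integers and an integer $t$, let

$$\mathrm{dist}(w,t)=\min_{y\in\{0,1\}^n}|w\cdot y-t|.$$

**LEMMA 5.** *From a circuit $f$ one can compute in polynomial time a nonempty list $w$ and a target $t\geq0$ with $\mathrm{dist}(w,t)=\min f$.*

**Proof.** Let the circuit have $m$ gates and $r$ output bits. The vector $y$ has one 0-1 variable for each input bit. For each gate $j$, it also has a variable $o_j$ for the gate's output and a slack variable $s_j$. If gate $j$ reads the variables $\lambda_j$ and $\rho_j$, which may coincide, put

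$$e_j=\lambda_j+\rho_j+2o_j+s_j-3.$$

The equation $e_j=0$ says that $1-o_j$ and $1-s_j$ are the high and low binary digits of $\lambda_j+\rho_j$. So, given $\lambda_j$ and $\rho_j$, it has exactly one solution, and that solution has $o_j=\mathrm{NAND}(\lambda_j,\rho_j)$.

Let $v(y)$ be the binary number spelled by the variables on the output wires. It is linear in $y$, and $0\le v(y)<2^r$. Collecting terms defines $w$ and $t$ by

$$w\cdot y-t\;=\;v(y)+2^r\sum_{j=1}^m4^je_j. \tag{$*$}$$

The entries of $w$ and the target $t$ are nonnegative integers of $O(m+r)$ bits.

If all $e_j$ vanish, then $(*)$ equals the output of $f$ on the input bits in $y$, and every input extends to such a $y$. Otherwise, take the least $j$ with $e_j\neq0$. Since $|e_j|\le3$, the sum in $(*)$ is not divisible by $4^{j+1}$, so it is a nonzero multiple of 4. Then $|w\cdot y-t|\ge4\cdot2^r-v(y)>2^r>\min f$. Hence $\mathrm{dist}(w,t)=\min f$. ❑ Lemma 5

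We now build the election. Given $x$, take $f$ and $g$ from Lemma 4. Apply Lemma 5 to get $(w,t)$ from $f$ and $(w',t')$ from $g$. Let $W$ and $W'$ be the sums of the two lists, and let $T=W+W'+t+t'$.

The candidates are $a_1>_\sigma a_2>_\sigma b_1>_\sigma b_2$, with $d=a_2$. Four voters have already voted, with the following nonnegative weights.

| Vetoed candidate | $a_1$ | $a_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|
| Weight | $T-t'$ | $T+t'-W'$ | $T-t$ | $T+t-W$ |

The remaining voters are manipulators with weights $w$, the first of whom is $u$, followed by nonmanipulators with weights $w'$. This instance is computable in polynomial time.

If manipulators of total weight $S$ veto $b_1$ and the rest veto $b_2$, the two counts become $T+(S-t)$ and $T-(S-t)$. The smaller is $T-|S-t|$. Maximizing over the subset sums $S$, and arguing likewise for the nonmanipulators and $a_1,a_2$, gives

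$$\beta=T-\mathrm{dist}(w,t)=T-\min f,\qquad \alpha=T-\mathrm{dist}(w',t')=T-\min g.$$

By Lemmas 3 and 4,

$$\text{the instance is positive}\iff\alpha\le\beta\iff\min f\le\min g\iff x\in L.$$

❑ Theorem 2

## 6. CONCLUSIONS AND OPEN QUESTIONS

Online manipulation of weighted veto elections compares two independent optimization problems, one for each side. Two candidates per side are enough to make each of them the minimization of an arbitrary circuit, and comparing two such minima captures $\mathrm{P}^{\mathrm{NP}}$.

This independence relies on the nonunique-winner model. If the winner must be unique, the nonmanipulators can also defeat the coalition by creating a tie within $A$, and Lemma 3 no longer applies. It would be interesting to find an equally direct classification of that variant.

## REFERENCES

[1] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009. Chapters 2 and 6.

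[2] V. Deineko, B. Klinz, and G. Woeginger. Uniqueness in quadratic and hyperbolic 0-1 programming problems. arXiv:1312.0903, 2013.

[3] J. Groth, R. Ostrovsky, and A. Sahai. Perfect non-interactive zero knowledge for NP. In *Proc. EUROCRYPT*, pages 339–358, 2006.

[4] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online manipulation of sequential elections. arXiv:1310.6997, 2013. Theorem numbers refer to this version; the long version is [5].

[5] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online manipulation of sequential elections. Technical Report URCS-TR-2012-974, arXiv:1202.6655, 2012.

[6] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[7] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36(3):490–509, 1988.

[8] A. Lhomme. $\Delta_2^{\mathrm P}$-completeness of some robust disjoint selection problems. arXiv:2612.22579, 2026.

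[9] C. Papadimitriou. On the complexity of unique solutions. *Journal of the ACM*, 31(2):392–400, 1984.

[10] L. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[11] K. Wagner. More complicated questions about maxima and minima, and some closures of NP. *Theoretical Computer Science*, 51(1–2):53–80, 1987.

[12] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
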